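# Tight Worst-Case Limits of Decentralized Proportional Power Allocation Over Correlated Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the multi-agent handover and power allocation scheme of Guo, Tang, Zhang and Liang, each user equipment (UE) chooses a power request locally, and the base station divides power in proportion to the requests. We determine how close any policy can bring this rule to centralized water-filling, in the worst case over known joint channel laws. The setting is one interference-free small cell with $N$ attached UEs, full-power SNRs of at least 0 dB, and a fixed positive fraction of the power reserved for equal sharing. The mean throughput loses a factor $(1+o(1))\ln N$, whether requests are binary or real. If the guarantee must hold with a fixed probability $s\in(2/3,1)$, the loss is polynomial. Up to polylogarithmic factors, it is $N^{1/4}$ for a fixed request range and $N^{2/11}$ for real requests. For $s=1$ the exponents are $1/3$ and $2/9$, and we find them for every $s$ except $2/3,1/2,1/3,1/4,\dots$. Logarithmic and polynomial lower bounds persist when handovers are allowed. Finally, a non-proportional rule with five request values attains the exponent $1/6$ with certainty.**

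***Index Terms*—Power allocation, decentralized execution, proportional sharing, water-filling, outage, lower bounds.**

## I. INTRODUCTION

Centralized training with decentralized execution is an attractive way to manage dense wireless networks, because a trained UE needs only its local observation. Guo *et al.* [1] applied it to joint handover (HO) and power allocation. Each UE selects a base station (BS) and sends a request in $\{0,\dots,q_{\max}\}$. The BS shares part of its power equally and the rest in proportion to the requests. In their simulations, with $q_{\max}=4$ and up to ten UEs, the decentralized policies nearly matched or exceeded a learned central controller.

The learning side of such schemes is analyzed through policy improvement bounds [1]–[3]. These compare successive policies, and do not say how good the best decentralized policy is.

The allocation side has been studied in other settings. Yu and Cioffi [4] showed that constant power on a suitably chosen set of subchannels is close to water-filling. One-bit threshold feedback preserves the sum-rate scaling under independent Rayleigh fading [5], [6]. Proportional sharing is Kelly's mechanism [7], whose Nash equilibria retain $3/4$ of the optimal welfare [8]. There, however, each bid is a best response to the other bids.

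The closest work concerns allocation under local information [9]–[11]. Dobzinski, Nisan and Oren [10] proved polynomial losses for simultaneous protocols with correlated inputs and short messages. Essaidi [11] bounded the price of local information for complementary resources, and showed that one threshold gives a logarithmic approximation that is tight among single-threshold protocols.

However, these results leave the scheme of [1] open. Firstly, its UEs cooperate, but cannot see one another's current channels or requests. Secondly, a real-valued request could encode the channel exactly, so arguments based on message length do not apply. Thirdly, a common cause such as blockage can correlate the channels.

In this paper, we bound the performance of all decentralized policies under this rule. To our knowledge, no such bounds were known. For one interference-free cell with fixed association (Section II), the contributions are as follows.

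- Firstly, we find the worst-case loss factor that can be guaranteed with probability $s$, up to polylogarithmic factors and apart from the jump points in $s$ (Table I). The lower bounds allow UE-specific policies, shared randomness and exact knowledge of the channel law. The exponent $2/11$ is forced by a mixture of just three i.i.d. laws.
- Secondly, we show that the worst-case loss in mean throughput is $(1+o(1))\ln N$. A one-bit threshold achieves it, and real-valued requests do not improve even the leading constant.
- Finally, we extend the lower bounds, in weaker form, to joint HO and power control. We also give a simple BS rule with $q_{\max}=4$ whose exponent beats that of every proportional scheme when $s>2/3$.

**TABLE I.** Exponent $\kappa(s)$ of the worst-case loss $N^{\kappa(s)}$

| Reliability $s$ | Fixed $q_{\max}$ | $q_{\max}\ge N$, or real requests |
|---|---|---|
| $s=1$ | $1/3$ | $2/9$ |
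| $2/3<s<1$ | $1/4$ | $2/11$ |
| $1/2<s<2/3$ | $1/4$ | $1/6$ |
| $\frac1{k+1}<s<\frac1k$, $k\ge2$ | $1/(k+3)$ | $1/(k+5)$ |

Sections II and III give the model and the problem. Section IV derives the limits, and Section V treats handovers and the modified rule. Section VI concludes, and the Appendices prove the two theorems.

## II. SYSTEM MODEL

### A. Power Requests

One small base station (SBS) serves $N$ UEs, and its total power is normalized to one. The *gain* $g_u$ of UE $u$ is the SNR it would have with all the power. We assume $g_u\ge1$.

A fixed fraction $\theta\in(0,1)$ of the power is shared equally; [1] uses $\theta=1/2$. UE $u$ sends a request $q_u\in\mathcal Q$. As in [1, eqs. (11), (14), (18)], the powers and the normalized throughput are

$$p_u=\frac{\theta}{N}+(1-\theta)x_u,\qquad x_u=\frac{q_u}{Q},\qquad Q=\sum_v q_v,\tag{1}$$

$$R=\sum_u\ln(1+g_up_u).\tag{2}$$

The case $Q=0$ is unspecified in [1], and we then set $x_u=0$. We consider two regimes:

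- *Bounded requests:* $\mathcal Q=\{0,\dots,q_{\max}\}$, with $q_{\max}\ge1$ independent of $N$.
- *Rich requests:* $\{0,\dots,N\}\subseteq\mathcal Q\subseteq[0,\infty)$.

The water-filling benchmark $R^*$ is the maximum of (2) over all $\mathbf x\ge0$ with $\sum_ux_u\le1$.

### B. Elementary Bounds

Put $L=\ln N$. We write $X\lesssim Y$ if $X\le CL^CY$ for all large $N$. Here $C$ may depend on fixed parameters, such as $\theta$, $s$ and a bounded $q_{\max}$. It never depends on the channel law, or on the policy in a lower bound.

*Lemma 1:* For $N\ge2$ and every feasible $\mathbf x$, the following hold.

(a) $R\ge R_0:=\sum_u\ln(1+\theta g_u/N)\ge\theta/2$.

(b) The UEs with gains at most $G$ together contribute at most $G$ to $R$. A single UE with gain at most $N$ contributes at most $2L$.

(c) If at least $m$ UEs have $g_ux_u\ge z$, then $R\ge\frac{1-\theta}{2}\,m\min\{1,z\}$.

(d) If at least $m>0$ UEs have gain $G$, then $R^*\ge m\ln(1+(1-\theta)G/m)$.

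*Proof:* For (a)–(c), use $\frac12\min\{1,z\}\le\ln(1+z)\le z$ and $\sum_up_u\le1$. For (d), share the adaptive power equally among the UEs of gain $G$, and note that the bound increases with $m$. ∎

All our lower bounds on $R^*$ come from (d). Hence they also hold for a central controller restricted to (1) with requests in $\{0,1\}$.

## III. PROBLEM FORMULATION

A *channel law* $\mathcal P$ is a finitely supported distribution of $\mathbf g=(g_1,\dots,g_N)$. A *table* is a list of functions $q_u(\cdot)$, one per UE, under which UE $u$ requests $q_u(g_u)$.

A *decentralized policy* $\Pi$ is a random table that is independent of $\mathbf g$. This includes stochastic actors, which may sample their response to every gain in advance. The policy may depend on $\mathcal P$, so it represents the outcome of ideal centralized training.

We study the loss at reliability $s\in(0,1]$,

$$\Phi_N(s)=\sup_{\mathcal P}\ \inf\big\{K:\ \Pr[R\ge R^*/K]\ge s\ \text{ for some }\Pi\big\},\tag{3}$$

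and the loss in mean throughput,

$$\bar\Phi_N=\sup_{\mathcal P}\ \inf_\Pi\ \frac{\mathbb E R^*}{\mathbb E R}.\tag{4}$$

By averaging, it suffices to prove lower bounds for a fixed table. The policies in our upper bounds are the same for all UEs and use only private randomness.

## IV. LIMITS OF DECENTRALIZED POWER REQUESTS

Two requirements conflict. Requests must rise steeply with the gain, or a crowd of weak UEs absorbs the power. They must also rise slowly, or a few strong UEs take the power and earn only logarithmic rates.

### A. Scenarios That Block a Table

We first summarize the requests at a gain $G$ by one number. Given a table and $V\in[1,N]$, let $b$ be the $\lceil N/V\rceil$-th largest of $q_1(G),\dots,q_N(G)$. Define

$$\mu=\frac1N\sum_u\min\{q_u(G),b\},\qquad Z=\sum_{u:\,g_u=G}\min\{q_u(G),b\}.\tag{5}$$

*Lemma 2:* We have $b/V\le\mu\le b$. Suppose each UE independently has gain $G$ with probability $m/N$. Then the expected number of UEs with gain $G$ and request above $b$ is at most $m/V$. Moreover,

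$$\mathbb EZ=m\mu,\qquad \Pr[Z<(1-\epsilon)m\mu]\le\frac{V}{\epsilon^2m}.$$

*Proof:* At least $N/V$ of the values $q_u(G)$ are at least $b$, and fewer than $N/V$ exceed $b$. This gives the first two claims. Since $\operatorname{Var}Z\le bm\mu\le Vm\mu^2$, the last claim follows from Chebyshev's inequality. It is trivial when $\mu=0$. ∎

Fix a real $t$ and a nonempty set $\mathcal J$ of integers in $[1,t-1]$, and put $K=N^{1/t}$. In *scenario* $j\in\mathcal J$ the gains are i.i.d., with

$$\Pr[g_u=K^i]=\begin{cases}1/(2|\mathcal J|),& i<j,\\ K^j/N,& i=j,\\ LK^{j-1}/N,& i>j,\end{cases}\qquad i\in\mathcal J.\tag{6}$$

The remaining probability, which is positive for large $N$, is placed on gain 1.

Let $b_i,\mu_i,Z_i$ be given by (5) with $G=K^i$ and $V=K$. We call $j$ *blocked* if one of the following holds:

- (B1) $\mu_j=0$.
- (B2) $\mu_j\le LK^{t-j-1}\mu_i$ for some $i<j$ in $\mathcal J$.
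- (B3) $j\ge2$, and $K^2\mu_j\le\mu_i$ for some $i>j$ in $\mathcal J$.

*Lemma 3:* In a blocked scenario $j$, with probability $1-O(1/L)$, we have $R^*\gtrsim K^j$ and $R\lesssim K^{j-1}$.

*Proof:* Call a UE exceptional if its gain exceeds $K^j$, or if its gain is $K^j$ and its request exceeds $b_j$. By Lemma 2 and the inequalities of Markov and Chebyshev, the following hold together with probability $1-O(1/L)$:

- Between $K^j/2$ and $2K^j$ UEs have gain $K^j$.
- At most $|\mathcal J|L^2K^{j-1}$ UEs are exceptional.
- $Z_j\le LK^j\mu_j$.
- $Z_i\ge\mathbb EZ_i/2$ for the index $i$ in (B2) or (B3), if there is one.

For the last event, note that the expected number of UEs of gain $K^i$ is at least $LK$. In case (B3) this uses $j\ge2$.

Lemma 1(d) gives $R^*\gtrsim K^j$. By Lemma 1(b), the exceptional UEs and those of gain at most $K^{j-1}$ contribute $\lesssim K^{j-1}$ to $R$. The other UEs contribute at most

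$$\frac{2K^{2j}}{N}+\frac{K^jZ_j}{Q}.$$

The first term is at most $2K^{j-1}$, since $j+1\le t$. The second is absent when $\mu_j=0$. Otherwise, either (B2) or (B3) gives $Q\ge Z_i\gtrsim K^{j+1}\mu_j$, so the second term is $\lesssim K^{j-1}$. ∎

### B. Multi-Level Request Policies

Fix integers $r\ge1$ and $T\ge2r+1$, and put $D=N^{1/T}$ and $K=D^r$. For $r\le i\le T-r-1$, *class* $i$ consists of the UEs with $D^i\le g_u<D^{i+1}$. The classes cover the gains in $[K,N/K)$.

A *design* specifies a set $\mathcal S$ of classes and, for each $i\in\mathcal S$:

- a nonempty set of levels $A_i\subseteq\{0,\dots,r\}$;
- a nondecreasing function $f_i:A_i\to\mathbb Z$ with $a+f_i(a)\ge0$ for all $a\in A_i$.

Write $F_i=\max_af_i(a)$. Each UE draws an independent uniform $U\in[0,1]$, and *reaches* level $a$ if $U\le D^{-a}$. A UE of class $i\in\mathcal S$ requests $\lfloor D^{a+f_i(a)}\rfloor$, where $a$ is the highest level in $A_i$ that it reaches. In all other cases the request is zero.

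A design *protects* class $j\in\mathcal S$ if every $i\in\mathcal S$ and $e\in A_i$ satisfy (P1) or (P2).

(P1) $F_j-f_i(e)\ge T-r-j$.

(P2) Some $a\in A_i$ satisfies

$$i+f_i(a)-f_i(e)\ge j+1-r\tag{7}$$

and at least one of

$$a+f_i(e)\le2r+F_j,\tag{8a}$$

$$e-a\ge j+1-r.\tag{8b}$$

Condition (P1) says that class $i$ is harmless even if it contains all UEs. Condition (P2) says that if class $i$ takes the power, it produces enough throughput itself. Choosing $a=e$ shows that (P2) holds whenever

$$i\ge j+1-r\quad\text{and}\quad e+f_i(e)\le2r+F_j.\tag{9}$$

*Lemma 4:* Given $T$ and $r$, each $\mathbf g$ can be assigned a class $j(\mathbf g)$ with the following property. Every design that protects $j(\mathbf g)$ gives $R^*\lesssim KR$ with probability $1-O(1/L)$, uniformly in $\mathbf g$. If all $A_i=\{0\}$, this holds with certainty.

*Proof:* Let $h$ be the largest integer such that at least $h$ UEs have gains in $[h,N/K)$, as in Hirsch's $h$-index. At most $h$ UEs have gains in $[h+1,N/K)$. So by Lemma 1(b), the gains below $N/K$ contribute at most $2Lh+h+1$ to $R^*$.

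For $g\ge N/K$, we have $\ln(1+\theta g/N)\ge\theta/(2K)$ and $\ln(1+g)\le\ln(N/\theta)+\ln(1+\theta g/N)$. With Lemma 1(a), this gives

$$R^*\lesssim h+KR_0.\tag{10}$$

It therefore suffices to show $R\gtrsim h/K$. If $h\le KL$, this follows from Lemma 1(a), and $j(\mathbf g)$ is arbitrary.

Otherwise, choose a class $j=j(\mathbf g)$ containing at least $h/T$ UEs of gain at least $h$. Call these UEs the targets. Their gains are at least $G=\max\{h,D^j\}$, and $G<D^{j+1}$.

Let $n_i$ be the size of class $i$, and let $B_{i,a}$ count its members that reach level $a$. Put $\bar a=\max A_j$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/L)$:

- (E1) $B_{i,a}\le Ln_iD^{-a}$ for all $i\in\mathcal S$ and $a\in A_i$.
- (E2) $B_{i,a}\ge n_iD^{-a}/2$ for all such pairs with $n_iD^{-a}\ge L$.
- (E3) At least $hD^{-\bar a}/(2T)$ targets reach level $\bar a$.

These events are certain if only level 0 is used. By (E3) and Lemma 1(c),

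$$R\gtrsim\min\{h/K,\ hGD^{F_j}/Q\}.\tag{11}$$

Group the requesting UEs by class and highest level reached, and let $(i,e)$ be the group with the largest total request. It is nonempty, and the number of groups is bounded. Hence (E1) gives

$$n_i\gtrsim D^e,\qquad Q\lesssim n_iD^{f_i(e)}.\tag{12}$$

If (P1) holds for $(i,e)$, then $Q\lesssim D^{T+f_i(e)}\le KGD^{F_j}$, and (11) finishes the proof.

Suppose that (P2) holds with level $a$. By (11), we may assume $Q\ge KGD^{F_j}$. Under (8a), inequality (12) then yields

$$n_iD^{-a}\gtrsim GD^{\,r+F_j-f_i(e)-a}\ge G/K.$$

Under (8b), it yields $n_iD^{-a}\gtrsim D^{e-a}\ge G/K$.

If $n_iD^{-a}<L$, it follows that $h/K\lesssim1\lesssim R$. Otherwise, by (E2), at least $n_iD^{-a}/2$ UEs of gain at least $D^i$ each request at least $D^{a+f_i(a)}/2$. Lemma 1(c), (12) and (7) give

$$R\gtrsim\min\{n_iD^{-a},\ D^{\,i+f_i(a)-f_i(e)}\}\gtrsim G/K\ge h/K.\qquad∎$$

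### C. Main Results

Lemmas 3 and 4 lead to matching exponents.

*Theorem 1:* In the model of Section II, fix $\theta\in(0,1)$ and $s\in(0,1]$ with $s\notin\{2/3\}\cup\{1/k:k=2,3,\dots\}$. In both request regimes,

$$N^{\kappa(s)}\lesssim\Phi_N(s)\lesssim N^{\kappa(s)},$$

where $\kappa(s)$ is given in Table I.

*Proof:* See Appendix A.

For comparison, equal power allocation has exponent $1/2$. The upper bound follows from the argument for (10) with $K=\sqrt N$. For the lower bound, give $\lceil\sqrt N\rceil$ UEs gain $\sqrt N$ and the rest gain 1.

Theorem 1 shows that no constant $q_{\max}$ has a better exponent than $q_{\max}=1$. For the mean throughput, even rich requests bring no first-order gain.

*Theorem 2:* In the model of Section II, fix $\theta\in(0,1)$ and let $\{0,1\}\subseteq\mathcal Q\subseteq[0,\infty)$. Then

$$\ln N-O\big(\sqrt{\ln N}\,\ln\ln N\big)\ \le\ \bar\Phi_N\ \le\ \ln\frac{2N}{\theta^2}.$$

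The upper bound holds for all $N\ge4$, using a common one-bit threshold chosen for the channel law.

*Proof:* See Appendix B.

## V. HANDOVERS AND A MODIFIED RULE

### A. Joint HO and Power Control

In the full heterogeneous network of [1], a UE may leave the SBS, which changes the equal shares. It also receives a broadcast of the BS loads from the previous slot. Neither feature removes the losses.

Call an instance *single-hotspot* if:

- all UEs start at one SBS;
- the gain vector at that SBS is drawn from $\mathcal P$ independently in each slot;
- the channels to the other BSs are constant, and so weak that those BSs together never deliver more than one unit of throughput.

We keep the convention $x_u=0$ when $Q=0$. The HO interruption time and the nonnegative HO penalty are arbitrary, and each UE may use its entire observation history. We compare with the best central controller that performs no HO.

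*Corollary 1:* (a) There are single-hotspot instances in which every decentralized policy obtains at most a fraction $(1+o(1))/((1-\theta)\ln N)$ of the controller's expected discounted return.

(b) Fix $s\in(0,1]$ and let $k=\lfloor2/s\rfloor$. There are single-hotspot instances in which, in every slot, any loss factor achieved with probability $s$ is $\gtrsim N^{1/(k+3)}$ for bounded requests and $\gtrsim N^{1/(k+5)}$ for rich requests.

*Proof:* Condition on the past and on the policy's randomness, which are independent of the current gains. Each UE's action is then a function of its own current gain.

Form two tables, both zero when a UE selects another BS. When it selects the SBS, the first table equals 1 and the second equals its request. If $\mathbf x'$ and $\mathbf x$ are the resulting shares, then $p_u=\theta x'_u+(1-\theta)x_u$. So the network throughput is at most

$$1+\sum_u\ln(1+\theta g_ux'_u)+\sum_u\ln(1+(1-\theta)g_ux_u).$$

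Each sum is at most the throughput (2) of the corresponding table, with reserve $1-\theta$ and $\theta$ respectively. Interruptions and penalties only reduce the reward.

For (a), use the law of Appendix B and apply (17) to both tables. The coefficients $\theta$ and $1-\theta$ add to one, and the other BSs add at most $J/V^2=o(1)$. Compare with (14), and sum over slots.

For (b), use the laws with $k+1$ scenarios from part 1 of Appendix A. Each table leaves at most one scenario unblocked. Thus both tables are blocked with probability at least $1-2/(k+1)>1-s$, and Lemma 3 applies to each. ∎

### B. Splitting by Request Value

Keep the requests $\{0,\dots,q_{\max}\}$, but replace (1) as follows. The BS cuts its adaptive power into $q_{\max}$ equal parts, and shares part $i$ equally among the UEs that sent $i$.

*Corollary 2:* With this rule, fixed association and fixed $q_{\max}$, one deterministic policy gives $R^*\lesssim N^{1/(q_{\max}+2)}R$ for every $\mathbf g\in[1,\infty)^N$.

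*Proof:* Take $(T,r)=(q_{\max}+2,1)$, so that the classes are $1,\dots,q_{\max}$. Each UE sends its class, or zero if it has none. The share vector is the average of those of the $q_{\max}$ *singleton designs*, in which $\mathcal S=\{i\}$, $A_i=\{0\}$ and $f_i(0)=0$. By (9), each singleton design protects its class. Since $R$ is concave and nonnegative in $\mathbf x$, Lemma 4 proves the claim. ∎

For $q_{\max}=4$, this lowers the zero-outage exponent from $1/3$ to $1/6$ without extra signaling. That is below both $2/9$ and $2/11$, the limits of proportional sharing with real requests.

## VI. CONCLUSION

We have determined the worst-case cost of decentralized proportional power requests in one small cell. It is $(1+o(1))\ln N$ in the mean and polynomial at every fixed reliability. Better training cannot remove these losses, whereas a different division rule at the BS lowers the high-reliability exponent.

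The lower bounds are asymptotic and use constructed channel laws, so they do not predict the gap in the ten-UE simulations of [1]. They also retain the interference-free rate formula for large $N$, as is appropriate for orthogonal subchannels. The exponents at the jump points in $s$, and the exact exponents with handovers, are not settled here.

## APPENDIX A
## PROOF OF THEOREM 1

For $s<1$, put $k=\lfloor1/s\rfloor$, so that $1/(k+1)<s<1/k$.

### 1) Lower bounds for $s<1$

Let $\mathcal P$ be the uniform mixture of the scenarios (6). Suppose that for every table the fraction of unblocked scenarios is less than $s$. Then Lemma 3 gives $\Phi_N(s)\gtrsim N^{1/t}$.

*Bounded requests.* Take $t=k+3$ and $\mathcal J=\{1,\dots,k+1\}$. If $i$ is unblocked, then $\mu_i>0$, so $b_i\ge1$ and $\mu_i\ge1/K$. For $j>i$ and large $N$,

$$\mu_j\le q_{\max}\le LK\mu_i\le LK^{t-j-1}\mu_i,$$

so $j$ is blocked. Hence at most one scenario is unblocked.

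*Rich requests.* Take $t=k+5$ and $\mathcal J=\{2,\dots,k+2\}$. If $i<j$ were both unblocked, the failure of (B2) for $j$ would give $\mu_j>K^2\mu_i$. This is (B3) for $i$, a contradiction. Again at most one scenario is unblocked.

*Rich requests with $s>2/3$.* Take $t=11/2$ and $\mathcal J=\{2,3,4\}$. If 3 and 4 are unblocked, then

$$\mu_4>K^{1/2}\mu_3>K^2\mu_2,$$

so 2 is blocked by (B3). At most two of the three scenarios are unblocked.

### 2) Lower bounds for $s=1$

Let $K=N^{1/3}$ for bounded requests and $K=N^{2/9}$ for rich requests. Let $\mathcal P$ be uniform on $\{1,K,K^2,K^3\}^N$. A policy that succeeds with probability one yields a table that succeeds on all these vectors. So it suffices to find, for each table, one vector with $R^*/R\gtrsim K$.

Here let $b_j$ be the $\lceil N/2\rceil$-th largest of the values $q_u(K^j)$. To *target* $j$, give gain $K^j$ to $\lceil K^j\rceil$ UEs with $q_u(K^j)\le b_j$. Suppose that $K^{j+1}\le N$ and that at most one other UE has gain above $K^{j-1}$. Then Lemma 1 and $\ln(1+z)\le z$ give

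$$R^*\gtrsim K^j,\qquad R\lesssim K^{j-1}+K^{2j}b_j/Q,$$

where the last term is absent if $b_j=0$. It therefore suffices to arrange $b_j=0$ or $Q\gtrsim K^{j+1}b_j$.

*Bounded requests.* If $b_1=0$, target 1 and give the other UEs gain 1. If $b_1\ge1$, target 2 and give the others gain $K$. Then $Q\ge N/4\gtrsim K^3b_2$.

*Rich requests.* At least one of the following holds:

$$b_2\le K^{3/2}b_1,\qquad b_3\le K^{1/2}b_2,\qquad K^2b_1\le b_3.$$

In the first two cases, target $j=2$ or $j=3$ respectively, and give the other UEs gain $K^{j-1}$. Then $Q\ge Nb_{j-1}/4\ge K^{j+1}b_j/4$.

In the third case, target 1. Give gain $K^3$ to one other UE with $q_u(K^3)\ge b_3$, and gain 1 to the rest. Then $Q\ge K^2b_1$.

### 3) Upper bounds

Suppose that each class is protected by at least a fraction $\varphi$ of a fixed list of designs. By Lemma 4 and averaging, for every $\mathcal P$ one of these designs gives $R^*\lesssim N^{r/T}R$ with probability at least $\varphi-O(1/L)$. Thus we need $\varphi>s$ when $s<1$. When $s=1$, we need one design that uses only level 0 and protects every class.

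All requests below are integers at most $N$, and are binary in the bounded regime.

*Bounded requests, $s=1$.* Take $(T,r)=(3,1)$. There is one class, and its singleton design protects it.

*Bounded requests, $s<1$.* Take $(T,r)=(k+3,1)$, with classes $1,\dots,k+1$. Use singleton designs for the classes $1,\dots,k-1$. Add one design on $\{k,k+1\}$ with

$$A_k=\{1\},\quad f_k(1)=-1,\qquad A_{k+1}=\{0\},\quad f_{k+1}(0)=0.$$

It satisfies (P1) for $i<j$ and (9) for $i\ge j$. Hence $\varphi=1/k$.

*Rich requests, $s=1$.* Take $(T,r)=(9,2)$, all $A_i=\{0\}$, and

$$(F_2,\dots,F_6)=(0,0,3,3,4).$$

For $i\le j-2$, (P1) holds because $F$ is nondecreasing and $F_j-F_{j-2}\ge7-j$. For $i\ge j-1$, (9) holds.

*Rich requests, $2/3<s<1$.* Take $(T,r)=(11,2)$, all $A_i=\{0,1,2\}$, and the design in Table II.

**TABLE II.** A design with exponent $2/11$

| Class $i$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
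| $f_i(0)$ | 0 | 1 | 4 | 4 | 4 | 4 | 4 |
| $f_i(1)$ | 0 | 1 | 5 | 5 | 5 | 5 | 5 |
| $f_i(2)=F_i$ | 0 | 1 | 5 | 6 | 8 | 8 | 9 |

For $j=4,\dots,8$, the differences $F_j-F_{j-2}$ are $5,5,3,2,1$, each at least $9-j$. So (P1) holds whenever $i\le j-2$. Now let $i\ge j-1$.

If $j\in\{2,3\}$, choose $a=0$. Every column has $i+f_i(0)-F_i\ge2$, which gives (7). If $e\le j-2$, then $f_i(e)\le4+e\le4+F_j$, which is (8a). Otherwise (8b) holds.

If $j\ge4$, then (9) holds unless $e=2$ and

$$(j,i)\in\{(4,6),\ (4,7),\ (4,8),\ (5,8)\}.$$

In these four cases choose $a=1,1,0,1$ respectively. The left side of (7) is then $3,4,3,4$, which is at least $j-1$, and (8a) holds with equality. All classes are protected, so $\varphi=1$.

*Rich requests, $s<2/3$.* Take $(T,r)=(k+5,1)$, with classes $1,\dots,k+3$. We specify each design by its classes and the corresponding values $F_i$. Designs with at most two classes use only level 0. Designs with three classes use $A_i=\{0,1\}$, with $f_i(0)=\min\{F_i,2\}$ and $f_i(1)=F_i$.

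- For $k\ge2$, use $\{1,k+1,k+3\}$ with values $(0,3,4)$, the pair $\{k,k+2\}$ with $(0,2)$, and the singletons $2,\dots,k-1$.
- For $k=1$, use $\{1,2,4\}$ with $(0,3,4)$, the pair $\{2,3\}$ with $(0,2)$, and $\{1,3,4\}$ with $(0,2,3)$.

In each design, $F_j-F_i\ge k+4-j$ for $i<j$, which gives (P1). For $i\ge j\ge2$, (9) holds. For $j=1$, choose $a=0$. Then (7) holds because $i+f_i(0)-F_i\ge1$, while (8a) holds for $e=0$ and (8b) for $e=1$.

So every design protects all its classes. This gives $\varphi=1/k$ for $k\ge2$ and $\varphi=2/3$ for $k=1$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

### 1) Upper bound

We compare a threshold policy with the revenue of a posted price, and then average over prices on a logarithmic scale. The averaging is the standard single-price argument; see [11], [12].

Put $\tilde g_u=(1-\theta)g_u/(1+\theta g_u/N)$. This increases with $g_u$ and is less than $N/\theta$. Also,

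$$R=R_0+\sum_u\ln(1+\tilde g_ux_u).$$

For $\lambda>0$, let $R_\lambda$ be the throughput when the UEs with $\tilde g_u>\lambda$ request 1 and the others request 0. Define

$$v(\lambda)=\min\Big\{1,\ \sum_u\big(1/\lambda-1/\tilde g_u\big)^+\Big\}.$$

Suppose $n\ge1$ UEs request 1. The sum of their values $1/\tilde g_u$ is at most $n/\lambda-v$. The function $y\mapsto\ln(1+1/(ny))$ is convex and decreasing, so Jensen's inequality and $v\le1$ give

$$R_\lambda-R_0\ge n\ln\Big(1+\frac{v}{n/\lambda-v}\Big)=-n\ln\Big(1-\frac{\lambda v}{n}\Big)\ge\lambda v.\tag{13}$$

The bound $R_\lambda-R_0\ge\lambda v$ is trivial when $n=0$. Next,

$$\ln(1+\tilde gx)=\int_0^x\frac{dy}{y+1/\tilde g}=\int_0^\infty\min\{x,(1/\lambda-1/\tilde g)^+\}\,d\lambda.$$

Summing over UEs gives $R^*\le R_0+\int_0^{N/\theta}v(\lambda)\,d\lambda$. The part of the integral over $[0,\theta/2]$ is at most $\theta/2\le R_0$. By (13),

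$$R^*\le2R_0+\int_{\theta/2}^{N/\theta}(R_\lambda-R_0)\frac{d\lambda}{\lambda}\le\int_{\theta/2}^{N/\theta}R_\lambda\frac{d\lambda}{\lambda},$$

since $\ln(2N/\theta^2)>2$ for $N\ge4$. Taking expectations shows that some $\lambda$ satisfies $\mathbb ER^*\le\ln(2N/\theta^2)\,\mathbb ER_\lambda$.

### 2) Lower bound

*The channel law.* For large $N$, set

$$\delta=\frac{\ln L}{\sqrt L},\qquad w=\lceil2\sqrt L\rceil,\qquad V=L^{20w+10},\qquad J=\Big\lfloor\frac{L-4\ln V}{\delta}\Big\rfloor.$$

Let $G_i=V^2e^{\delta i}$ for $1\le i\le J$. Then

$$V^2\le G_i\le N/V^2,\qquad J\le L^{3/2},\qquad e^{-\delta w}\le L^{-2},\qquad J\delta=L-O(\sqrt L\ln L).$$

Put $c(d)=\max\{-1,\min\{d,2w\}\}$ and $m_{j,i}=G_jL^{5+10c(j-i)}$. These numbers lie in $[G_jL^{-5},G_jVL^{-5}]$, and $\sum_im_{j,i}\le N/V$.

In scenario $j$, each UE independently has gain $G_i$ with probability $m_{j,i}/N$, and gain 1 with the remaining probability. The law $\mathcal P$ selects scenario $j$ with probability proportional to $1/G_j$. Write $\mathbb E_j$ for expectation in scenario $j$.

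In that scenario, at least $G_jL^5/2$ UEs have gain $G_j$ with probability $1-O(L^{-5})$. Lemma 1(d) therefore gives

$$\sum_j\frac{\mathbb E_jR^*}{G_j}\ge(1-\theta)J\,\big(1-O(L^{-5})\big).\tag{14}$$

*A common bound on the shares.* Fix a table, and define $b_i,\mu_i,Z_i$ by (5) with $G=G_i$ and the above $V$. Let $\sigma(d)=\max\{-w,\min\{d,w\}\}$, which is an odd function. On $I=\{i:\mu_i>0\}$, define

$$a_{il}=L^{10\sigma(i-l)}\frac{\mu_l}{\mu_i},\qquad y_i=\Big(\sum_{l\in I}a_{il}\Big)^{-1}.$$

Put $y_i=0$ outside $I$. Since $a_{il}a_{li}=1$,

$$\sum_iy_i=\frac12\sum_{i,l\in I}\big(y_i^2a_{il}+y_l^2a_{li}\big)\ge\Big(\sum_iy_i\Big)^2.$$

Hence $\sum_iy_i\le1$. This inequality for reciprocal matrices is known from the theory of pairwise comparisons [13].

If $d=j-i$ lies in $[0,w-1]$, then for every $l$,

$$c(j-l)-c(d)=\max\{-1-d,\ \min\{i-l,\,2w-d\}\}\ge\sigma(i-l).$$

Consequently,

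$$\frac{m_{j,i}\mu_i}{\sum_lm_{j,l}\mu_l}\le y_i\qquad\text{for } i\in I,\ \ j-w<i\le j.\tag{15}$$

*The throughput in scenario $j$.* We divide the UEs into three groups.

The first group contains the UEs of gain above $G_j$, and those of any gain $G_i$ that request more than $b_i$. By Lemma 2, its expected size is at most $JG_jL^{-5}$. By Lemma 1(b), its expected contribution is $O(G_jL^{-2})$.

The second group contains the remaining UEs of gain 1, or of gain $G_i$ with $i\le j-w$. By Lemma 1(b), it contributes at most $G_jL^{-2}$.

For the third group, we bound each rate by $g_u\big(1/N+(1-\theta)x_u\big)$. The terms $g_u/N$ total at most $G_j/V$ in expectation. By Lemma 2 and a union bound,

$$Q\ge(1-1/L)\sum_lm_{j,l}\mu_l$$

except with probability at most $L^9/V\le L^{-2}$. On the exceptional event, the group contributes at most $G_j$. Its members of gain $G_i$ request at most $Z_i$ in total, and request nothing if $i\notin I$. Using $\mathbb E_jZ_i=m_{j,i}\mu_i$ and (15), and adding the three groups, we obtain

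$$\frac{\mathbb E_jR}{G_j}\le\frac{1-\theta}{1-1/L}\sum_{i\le j}y_ie^{-\delta(j-i)}+O(L^{-2}).\tag{16}$$

Summing over $j$ and using $\sum_iy_i\le1$ gives

$$\sum_j\frac{\mathbb E_jR}{G_j}\le\frac{1-\theta}{(1-1/L)(1-e^{-\delta})}+O(L^{-1/2})=\frac{1-\theta}{\delta}\big(1+O(\delta)\big).\tag{17}$$

Dividing (14) by (17), every table, and hence every policy, satisfies

$$\frac{\mathbb ER^*}{\mathbb ER}\ge J\delta\,\big(1-O(\delta)\big)=L-O(\sqrt L\ln L).\qquad∎$$
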